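# The Sample Size That Fictitious Play Needs in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

Two populations play a zero-sum game with at most $n$ strategies each and payoffs in $[-1,1]$. Every agent best-replies to a random sample of $s$ past actions of the other side, as in Kaniovski and Young (1995). If play converges, the duality gap at the limit is $O(\sqrt{\ln n/s})$. We show that, in the worst case, the process itself needs exponentially larger samples than this suggests. Its long-run gap is almost surely at most $12\sqrt{n/s}$. With uniform tie-breaking, and for suitable games and initial states, a gap of order $\min\{1,\sqrt{n/s}\}$ persists while the history grows by any prescribed factor. For every large $s$ there is an open set of games with $O(s)$ strategies in which, with positive probability, the gap stays near its largest possible value forever. Rare mistakes do not prevent this. Logit payoff shocks of a suitable small size do: they reduce the long-run gap to at most $12\sqrt{\ln n/s}$.

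## 1. A Model of Inspection and Evasion

Suppose that smugglers and customs officers each choose among $n$ routes. A new smuggler hears where $s$ earlier officers were posted, and takes the route that would have worked best against them. A new officer does the same with $s$ reports of earlier shipments. Their choices join the record on which later agents draw. How many reports must each agent hear if the two populations are to end up playing almost optimally?

Statistics suggests two answers. About $\ln n$ observations are enough to find a nearly best reply, whereas about $n$ are needed to estimate the other side's distribution of play. The agents only need good replies, and fictitious play with exact best replies solves every zero-sum game (Robinson, 1951). One would therefore expect the first answer. We show that the second is correct.

The process is the *fictitious play with sampling* of Kaniovski and Young (1995). They proved that in a nondegenerate $2\times2$ game it converges to within $\varepsilon$ of an equilibrium once $s$ exceeds some $s_\varepsilon$. They also showed that sampling, mistakes and payoff shocks can be handled by a single theorem. We determine how the threshold grows with the number of strategies in zero-sum games, and find that the three perturbations then behave very differently. At a fixed accuracy, the worst-case threshold is of order $n$ under sampling alone. It is still at least of order $n$ when agents make rare mistakes. It is at most of order $\ln n$ when they experience suitable small payoff shocks.

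Several lines of work are related. Hofbauer and Sandholm (2002) proved convergence in zero-sum games when agents see the whole history and have additive payoff shocks. Their argument needs a shock distribution that does not depend on the state, so it does not cover sampling. The perturbation theory of Benaïm, Hofbauer and Sorin (2005) applies to approximate best replies in a fixed game, but gives no rate.

The expected motion of our process is the sampling best response dynamic of Oyama, Sandholm and Tercieux (2015). Its rest points are the sampling equilibria of Osborne and Rubinstein (2003). Our logarithmic bound for these points is the sampling argument of Althöfer (1994) and Lipton and Young (1994). Osawa (2026) combines sampling with logit choice and shows that actions with variable payoffs earn a "variance premium." A premium of this kind drives our examples.

Our upper bounds use the perturbed-leader method (Kalai and Vempala, 2005). Li and Tewari (2018) studied the regret of agents whose sample contains about half of the history. The closest argument to ours is that of Dewasurendra (2026), who controls a Dirichlet reweighting of the history by a likelihood ratio like the one in Section 3.

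The main contribution is the lower bounds. They cannot be obtained by choosing an adversarial sequence of actions, because both populations follow the learning rule. They also differ from examples of slow convergence of ordinary fictitious play (Daskalakis and Pan, 2014; Abernethy, Lazarsfeld and Wibisono, 2026), in which the gap still tends to zero.

Section 2 sets up the process. Section 3 states the square-root law and proves its upper half. Section 4 constructs the games that give the lower half. Sections 5 and 6 treat permanent failure, mistakes and payoff shocks. Two lemmas are proved in the Appendix.

## 2. Sampling in Zero-Sum Games

Throughout, a *game* is a matrix $A$ with entries in $[-1,1]$ and at most $n$ rows and $n$ columns, where $n\ge2$. Row receives $A_{ij}$ and Column receives $-A_{ij}$. The *gap* of a pair of mixed strategies is

$$g(x,y)=\max_i\,(Ay)_i-\min_j\,(x^TA)_j .$$

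It lies in $[0,2]$ and vanishes exactly at the equilibria.

The state at time $t$ is a pair of vectors $a^t,b^t$ that count the past actions of Row and Column. Each has total $t$, and the process starts at some time $t_0\ge s$. In each period Row draws $s$ of Column's past actions, uniformly and without replacement. If $N$ is the vector of counts in her sample, she plays according to a distribution $r(N)$ on the maximizers of $(AN)_i$. The fixed map $r$ is her *tie-breaking rule*. It is *uniform* if all maximizers are equally likely. Column acts in the same way, independently. Put $X^t=a^t/t$ and $Y^t=b^t/t$.

We sometimes allow *mistakes at rate* $\rho$: with probability $\rho$, an agent picks a strategy uniformly at random. Unless we say otherwise, $\rho=0$.

Let $F(y)$ be the distribution of Row's action when her sample consists of $s$ independent draws from $y$. Define $G(x)$ likewise for Column. The *mean dynamic* is

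$$\dot x=F(y)-x,\qquad \dot y=G(x)-y. \tag{1}$$

Denote its flow by $\Phi$. Let $Z$ be the piecewise linear path with $Z(\ln t)=(X^t,Y^t)$. We use a standard fact of stochastic approximation (see Benaïm, 1999).

**Lemma 1.** *Fix the game, $s$, $\rho$, the tie-breaking rules, and $T,\kappa>0$. As $t_0\to\infty$, uniformly in the initial state,*

$$P\Big\{\|Z(v+u)-\Phi_u(Z(v))\|\le\kappa\ \text{ for all } v\ge\ln t_0,\ 0\le u\le T\Big\}\to1 .$$

*Proof.* The increment at time $t$ is $1/(t+1)$ times the sum of three terms: the right side of (1), an error $O(1/t)$ due to sampling without replacement, and a bounded martingale difference. The errors contribute $O(1/t_0)$ in total, as does replacing $1/(t+1)$ by $\ln(1+1/t)$. The martingale has total variance $O(1/t_0)$, so by Doob's inequality its supremum tends to zero in probability. The vector field is Lipschitz, and Gronwall's inequality completes the proof. ∎

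By Lemma 1 and the Markov property, on the event that the process converges, its limit is almost surely a rest point of (1).

We also need a consequence of Hoeffding's (1963) exponential bounds. If $N$ counts a sample of size at most $s$, drawn with or without replacement, then

$$0\le E\max_i\,[A(N-EN)]_i\le\sqrt{2s\ln n}. \tag{2}$$

**Lemma 2.** *Every rest point of (1) satisfies $g(x,y)\le2\sqrt{2\ln n/s}$.*

*Proof.* Let $N$ count $s$ independent draws from $y$, so that $x=E\,r(N)$. Then

$$s\max_i(Ay)_i\le E\,r(N)^TAN=s\,x^TAy+E\,r(N)^TA(N-EN).$$

The last term is bounded by (2). Add the corresponding inequality for Column. ∎

## 3. The Long-Run Gap

Lemma 2 covers all possible limits, but the process need not have one. The bound for the process itself has $n$ in place of $\ln n$.

**Theorem 1.** (i) *For every game, sample size, tie-breaking rule and initial state,*

$$E\,g(X^t,Y^t)\le12\sqrt{\frac ns}+\frac{4t_0}{t},\qquad\text{and almost surely}\qquad \limsup_{t\to\infty}g(X^t,Y^t)\le12\sqrt{\frac ns}.$$

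(ii) *There is an absolute constant $c>0$ such that, for all $n\ge2$ and $s\ge1$, some game has the following property under uniform tie-breaking. For every $L>1$ and $\varepsilon>0$ there is an initial state from which, with probability at least $1-\varepsilon$,*

$$g(X^t,Y^t)\ge c\min\{1,\sqrt{n/s}\}\qquad\text{for all } t_0\le t\le Lt_0 .$$

Thus, for $s\ge n$, the term $\sqrt{n/s}$ in the expectation bound can be improved only by a constant factor. This remains so if $4t_0/t$ is replaced by any function of $t_0/t$ that tends to zero with its argument, even one that depends on the game and on $s$.

The idea behind (i) is that an agent would do well if she could insert her opponent's next action $j$ into her sample. The sample already contains about $sY^t_j$ copies of $j$, so one more copy changes its law by about $(sY^t_j)^{-1/2}$. The time average of this quantity is at most of order $\sqrt{n/s}$.

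We state the basic estimate in a form that will also serve in Section 6. For $\sigma=0$, let $\phi(N)=\max_i(AN)_i$, and extend $r$ to samples of size $s-1$ by choosing any best reply. For $\sigma>0$, let

$$\phi(N)=s\sigma\ln\sum_i e^{(AN)_i/(s\sigma)},\qquad r_i(N)\propto e^{(AN)_i/(s\sigma)}. \tag{3}$$

In both cases $\phi$ is convex, $A^Tr(N)$ is a subgradient of $\phi$ at $N$, and

$$\max_i(AN)_i\le\phi(N)\le r(N)^TAN+s\sigma\ln n. \tag{4}$$

Given a record $b$ of length $t$, let $N$ count a sample of size $s$ from it, and let $N^-$ count the first $s-1$ draws. Define $V(b)=(t/s)E\phi(N)$. By (4) and Jensen's inequality,

$$\max_i(Ab)_i\le V(b)\le t(1+\sigma\ln n). \tag{5}$$

**Lemma 3.** *If $t\ge2s$, then for every column $j$, with unit vector $e_j$,*

$$V(b+e_j)-V(b)\le E\,r(N^-+e_j)^TAe_j+\sigma\ln n+2\sqrt{2\ln n/s}.$$

*Proof.* Write $w=E\phi(N)$, $w^-=E\phi(N^-)$ and $w^+=E\phi(N^-+e_j)$. A sample from $b+e_j$ contains the new item with probability $s/(t+1)$. Hence

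$$V(b+e_j)-V(b)=w^+-\tfrac{s-1}{s}\,w .$$

Given $N^-$, the last draw has mean $(b-N^-)/(t-s+1)$. The subgradient inequality therefore gives

$$w^+\le w^-+E\,r(N^-+e_j)^TAe_j,\qquad w\ge w^-+E\,r(N^-)^TA\,\frac{b-N^-}{t-s+1}.$$

The second inequality and (4) yield

$$w^--\tfrac{s-1}{s}\,w\le\sigma\ln n+\frac{t}{s(t-s+1)}\,E\,r(N^-)^TA(N^--EN^-).$$

Since $t/(t-s+1)\le2$, the lemma follows from (2). ∎

*Proof of Theorem 1(i).* Take $\sigma=0$ and $t\ge2s$. Let $\mu$ and $\mu^+$ be the laws of $N$ and $N^-+e_j$. A sample from $b+e_j$ has law

$$\mu'=\Big(1-\frac s{t+1}\Big)\mu+\frac s{t+1}\,\mu^+,$$

so $\|\mu^+-\mu\|_1\le2\|\mu^+-\mu'\|_1$.

The law $\mu^+$ is obtained from $\mu'$ by conditioning on the presence of the new item. Given the counts, that item is present with probability $N_j/(b_j+1)$. Hence $\mu^+$ has density $N_j/m$ with respect to $\mu'$, where $m=s(b_j+1)/(t+1)$. Under $\mu'$, the hypergeometric variable $N_j$ has mean $m$ and variance at most $m$. It follows that

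$$\big|E\,r(N^-+e_j)^TAe_j-E\,r(N)^TAe_j\big|\le\|\mu^+-\mu\|_1\le2\sqrt{\frac{t+1}{s(b_j+1)}}. \tag{6}$$

Let $i_t,j_t$ be the actions added to the record between times $t$ and $t+1$, and let $p_t,q_t$ be their conditional laws given the past. Put $t_1=\max\{t_0,2s\}\le2t_0$. For $T\ge t_1$,

$$\sum_{t=t_1}^{T-1}\big(b^t_{j_t}+1\big)^{-1/2}\le2\sum_j\sqrt{b^T_j}\le2\sqrt{nT}.$$

Sum Lemma 3 over $t$, and use (5), (6) and $2\ln n\le n$. This gives

$$T\max_i(AY^T)_i\le t_1+\sum_{t=t_1}^{T-1}p_t^TAe_{j_t}+6T\sqrt{n/s}.$$

Adding the same inequality for Column, we obtain

$$T\,g(X^T,Y^T)\le2t_1+12T\sqrt{n/s}+\sum_{t=t_1}^{T-1}\big(p_t^TAe_{j_t}-e_{i_t}^TAq_t\big). \tag{7}$$

The last sum is a martingale with bounded increments. It has mean zero and is almost surely $o(T)$. For $T<t_1$ the expectation bound is trivial, because $4t_0/T\ge2$. ∎

## 4. Circular Games with Side Bets

Arrange $q$ *sites* on a circle $\mathbb Z_q$. Let $h(0)=0$, and $h(u)=\frac12-\frac uq$ for $u=1,\dots,q-1$. The function $h$ is odd modulo $q$. A strategy consists of a site $k$ and a *bet* $\omega$ from a finite set $\Omega$. Row's payoff from $(k,\omega)$ against $(k',\omega')$ is

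$$h(k-k')+\mathbf 1\{k=k'\}\,\gamma(\omega,\omega'). \tag{8}$$

A player wins almost $\frac12$ by being slightly ahead of her opponent, and two players at the same site play a side game $\gamma$ of value zero. We rescale (8) to lie in $[-1,1]$ when we apply it.

Let $K$ be a large odd integer, and put

$$B=16K^2+1,\qquad \tau=K^4,\qquad\beta=K^{-6},\qquad\delta=K^{-13},\qquad\eta=K^{-18}.$$

Let $R\ge4\tau$ be an odd multiple of $B$, and set

$$q=K^6R,\qquad M=s/R .$$

The *mass* of a population at a site is $R$ times the proportion of its record at that site. A site of mass $\lambda$ thus appears $M\lambda$ times in an average sample. The *profile* of a state is the list of the masses of both populations. Let $\lambda^*$ be the profile in which each population has mass 1 at each of the sites $1-R,\dots,0$.

We use two side games.

*The coin game.* Here $\Omega=\{\pm e_1,\dots,\pm e_{40}\}\subset\mathbb R^{40}$ and $\gamma(\omega,\omega')=\sqrt M\,\langle\omega,\omega'\rangle$. Ties are broken uniformly. Call a state *balanced* if, in each population and at each site, all 80 bets are equally frequent. A signed permutation of the coordinates at one site, applied to both players, preserves payoffs. These permutations act transitively on $\Omega$, so the balanced states are invariant under (1).

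*The tournament game.* For every $m$ there is a finite tournament in which each set of at most $m$ vertices is beaten by a common vertex (Erdős, 1963). Let $\Omega$ be such a tournament with $m\ge M$. Let $\gamma(\omega,\omega')$ be $\frac12-\beta$ if $\omega$ beats $\omega'$, the negative of this if $\omega'$ beats $\omega$, and zero if $\omega=\omega'$. Any tie-breaking rules are allowed.

Let $N_k$ now denote the number of sampled actions at site $k$. For either player, the best total payoff against the sample that is available at site $k$ is $D_k+\Pi_k$. Here $D_k=\sum_{k'}h(k-k')N_{k'}$, and the *premium* $\Pi_k\ge0$ is the payoff from the best bet. Since $s/q=\beta M$,

$$D_{k+1}-D_k=\tfrac12(N_k+N_{k+1})-\beta M. \tag{9}$$

The mechanism is as follows. Without bets, agents would leave a site once its mass was of order $\beta$, which is its share under the uniform equilibrium. The bets are fair, but in a finite sample some bet usually appears to be winning. In the coin game this apparent gain is of order $\sqrt{MN_k}$. It outweighs the real gain from moving ahead until the mass is of order 1. Play therefore advances slowly, and the record stays concentrated on a short arc, where it is easy to exploit.

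The next two lemmas make this precise. They are proved in the Appendix. Both hold for every odd $K$ above an absolute constant, every $R$ as above, and every $M\ge M_0$, where $M_0\ge1$ depends only on $K$. In the coin game they are asserted only for balanced states.

**Lemma 4.** *Draw $s$ independent actions from a population with masses $(\lambda_k)$. Let $P_k$ be the probability that some best reply lies at site $k$, and let $1\le j<q$.*

(a) *If $\lambda_k\le1/K$ and $\lambda_{k+1}\le\delta$, then $P_{k+1}\le\eta$.*

(b) *If $\lambda_k,\dots,\lambda_{k+j}\le\delta$, then $P_{k+j}\le2^{-j}\eta$.*

(c) *If $\Lambda=\lambda_k+\dots+\lambda_{k+j-1}\ge8\beta j$, then $P_k\le81e^{-\Lambda/64}$.*

**Lemma 5.** *Let $\rho\le\eta$. There are sets of profiles $\mathcal S_0,\mathcal S_1,\dots$ and a number $\kappa>0$ with the following properties. The set $\mathcal S_0$ contains a neighborhood of $\lambda^*$. For each solution of (1) whose initial profile lies in $\mathcal S_\ell$, there is a time $v\in[1/R,1]$ such that*

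(a) *every profile within $\kappa$ of the profile at time $v$ lies in $\mathcal S_{\ell+1}$;*

(b) *the gap for the payoffs (8) is at least $1-2K^{-3}$ throughout $[0,v]$.*

*Proof of Theorem 1(ii).* It is enough to find a game and a solution of (1) along which the gap is always at least $2c\min\{1,\sqrt{n/s}\}$. One then takes a long initial record whose proportions are close to the starting point of that solution. Lemma 1 with $T=\ln L$, together with continuity of the flow, gives the claim.

Fix $K$ and $M_0$. Put $C_1=\max\{80K^6,M_0\}$ and $n'=\min\{n,s\}$, so that $\min\{1,\sqrt{n/s}\}=\sqrt{n'/s}$.

*Case 1: $n'\ge8\tau C_1$.* Let $R$ be the largest odd multiple of $B$ not exceeding $n'/C_1$. Then $R\ge n'/(2C_1)\ge4\tau$ and $M\ge M_0$. The coin game has $80K^6R\le n$ strategies. Divide its payoffs by $\sqrt M$, so that they lie in $[-1,1]$. Start (1) at the balanced state with profile $\lambda^*$. By repeated use of Lemma 5, the gap is always at least

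$$\frac1{2\sqrt M}=\frac12\sqrt{\frac Rs}\ge\sqrt{\frac{n'}{8C_1s}} .$$

*Case 2: $n'<8\tau C_1$.* A gap of order $s^{-1/2}$ now suffices, and the bias due to sampling provides it. Take $A=\operatorname{diag}(1,\frac12)$, and let $x,y$ be the probabilities of the first strategies. Then

$$g\ge\tfrac12\big(|x-\tfrac13|+|y-\tfrac13|\big).$$

Let $f_s(y)=P\{W>s/3\}+\frac12P\{W=s/3\}$, where $W$ is binomial with parameters $s$ and $y$. By Brouwer's theorem, (1) has a rest point $(x_s,y_s)$. It satisfies $x_s=f_s(y_s)$ and $y_s=1-f_s(x_s)$.

The point $(\frac13,\frac13)$ cannot satisfy both equations, so $g(x_s,y_s)>0$ for each $s$. Suppose that $\sqrt s\,g(x_s,y_s)\to0$ along a subsequence. Then $x_s\to\frac13$, whereas the central limit theorem gives $x_s=f_s(y_s)\to\frac12$. Hence $\inf_s\sqrt s\,g(x_s,y_s)>0$. ∎

## 5. Permanent Failure, with or without Mistakes

In the coin game, random fluctuations might eventually destroy the balance among the bets. This is why Theorem 1(ii) has a finite horizon. The tournament game needs no balance, and its failure to learn can last forever.

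**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are positive constants $C,s_0,\rho_0$ with the following property. For each $s\ge s_0$ there is a nonempty open set of zero-sum games, with at most $Cs$ strategies per player, in which the event*

$$\liminf_{t\to\infty}g(X^t,Y^t)\ge2-\varepsilon$$

*has positive probability from every initial state, and probability at least $1-\varepsilon$ from some initial states. This holds for all tie-breaking rules and all mistake rates $\rho\in[0,\rho_0]$.*

*Proof.* Choose $K$ large enough that $4K^{-3}\le\varepsilon/3$. Put $\rho_0=\eta$ and $s_0=8\tau M_0$. For $s\ge s_0$, let $R$ be the largest odd multiple of $B$ not exceeding $s/M_0$. Then $R\ge4\tau$ and $M_0\le M\le2M_0$. A single tournament $\Omega$, with $m\ge2M_0$, therefore serves for all $s$, and the game has $|\Omega|K^6R\le Cs$ strategies. Let $A$ be twice the matrix (8). Its entries lie in $(-1,1)$.

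Suppose that the initial profile lies in $\mathcal S_0$. Apply Lemma 1 with $T=1$. Take the tolerance so small that it changes profiles by less than the $\kappa$ of Lemma 5, and gaps by less than $\varepsilon/3$. On the event in Lemma 1, induction using Lemma 5 gives times $v_0=\ln t_0$ and $v_{\ell+1}\ge v_\ell+1/R$ such that the profile of $Z(v_\ell)$ lies in $\mathcal S_\ell$. Between these times the gap is at least $2-2\varepsilon/3$. For large $t_0$ this event has probability at least $1-\varepsilon$.

We next show that such states can be reached from any initial state. A sample lying entirely at site $k$ has all its best replies at site $k+1$, because $\frac12-\frac1q>\frac12-\beta$. Once $t\ge qs$, Column's record contains $s$ actions at some site $k$. With positive probability Row then plays at $k+1$ for $s$ periods, after which Column plays at $k+2$ for $s$ periods, and so on. Since $q$ is odd, both records eventually contain $s$ actions at every site. From then on, every finite sequence of pairs of sites has positive probability. The process can therefore come arbitrarily close to the profile $\lambda^*$ at an arbitrarily late time, and the Markov property applies.

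Finally, there are only finitely many samples. So if $A'$ is close enough to $A$, every best reply to a sample in $A'$ is also one in $A$. The process in $A'$ is then the process in $A$ under particular tie-breaking rules. For $A'$ close enough to $A$, the two gaps also differ by at most $\varepsilon/3$. ∎

In these games, without mistakes, every rest point has gap $O(\sqrt{\ln s/s})$. By (2), every agent's reply is also within $O(\sqrt{\ln s/s})$ of optimal, in expectation, against the full record. Nevertheless, on the event in Theorem 2, each population's record can be beaten by almost the largest possible margin.

We can now answer the opening question. For $\varepsilon\le1$, let $s_\varepsilon(n)$ be the least integer such that every $s\ge s_\varepsilon(n)$ guarantees $\limsup g\le\varepsilon$ almost surely, in all games with at most $n$ strategies. Theorem 1(i), together with Theorem 2 applied with $\frac12$ in place of $\varepsilon$, gives an absolute constant $c'>0$ such that for all large $n$,

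$$c'n\le s_\varepsilon(n)\le\lceil144\,n/\varepsilon^2\rceil .$$

## 6. Shocks to Payoffs

Suppose now that each agent adds an independent shock to the sample average payoff of each of her strategies, and then maximizes. Shocks of this form were studied, with full information, by Fudenberg and Kreps (1993). They differ from those of Kaniovski and Young, who perturb each entry of the matrix. We take the shocks to be Gumbel with scale $\sigma$, which gives the logit rule (3). The smoothing effect of this rule is familiar (Fudenberg and Levine, 1995). Here it removes the need for large samples.

**Theorem 3.** *With Gumbel shocks of scale $\sigma>0$, for every game, sample size and initial state, almost surely*

$$\limsup_{t\to\infty}g(X^t,Y^t)\le4\sqrt{\frac{2\ln n}{s}}+2\sigma\ln n+\frac4{s\sigma}.$$

*For $\sigma=(s\ln n)^{-1/2}$ the right side is at most $12\sqrt{\ln n/s}$.*

*Proof.* Consider the map $u\mapsto p$ given by $p_i\propto e^{u_i}$. Its derivative in a direction $z$ has $\ell^1$ norm $\sum_ip_i|z_i-p^Tz|\le\|z\|_\infty$. The samples $N^-+e_j$ and $N$ differ in at most one draw, so

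$$\|r(N^-+e_j)-r(N)\|_1\le\frac2{s\sigma}.$$

Use this bound in place of (6), sum Lemma 3 for both players as in (7), and divide by $T$. The initial values of $V$ and the martingale contribute $o(1)$. The last assertion follows from $4\sqrt2+6<12$. ∎

Shocks on a scale smaller than $s^{-1/2}$, for large $n$, thus reduce the required sample from order $n$ to at most order $\ln n$ at any fixed accuracy. Rare uniform mistakes do not, by Theorem 2.

Two limitations should be noted. The constants in our lower bounds are very poor, and we have not tried to improve them. Also, when $s$ is much larger than $n$, we have shown that a gap of order $\sqrt{n/s}$ survives any prescribed growth of the record, but not that it survives forever. Whether $s_\varepsilon(n)$ is of order $n/\varepsilon^2$ jointly in $n$ and $\varepsilon$ remains open.

## Appendix

Inequalities involving only $K$ are asserted for all sufficiently large $K$. The threshold does not depend on $R$ or $M$.

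### Proof of Lemma 4

We first establish two properties of the premium, conditional on the site counts:

$$P\{\Pi_k>z\sqrt{MN_k}\}\le80e^{-z^2/2}\qquad(z\ge0), \tag{a1}$$

$$P\{\Pi_k\le(N_k-\beta M)/2\}\le\eta/2\qquad\text{if } N_k\le2M/K. \tag{a2}$$

*The coin game.* At a balanced state, $\Pi_k=\sqrt M\,\|S\|_\infty$, where $S$ is a simple random walk on $\mathbb Z^{40}$ after $N_k$ steps. Hoeffding's inequality for each coordinate gives (a1).

The event in (a2) is empty unless $N_k\ge\beta M$, and it confines $S$ to at most $(1+N_k/\sqrt M)^{40}$ points. By the local limit theorem (Lawler and Limic, 2010, Chapter 2), each point has probability at most $C_2N_k^{-20}$, where $C_2$ is an absolute constant. If $\beta M\ge4K$, the event therefore has probability at most

$$C_2\Big(N_k^{-1/2}+\sqrt{N_k/M}\Big)^{40}\le C_2\,2^{40}K^{-20}\le\eta/2 .$$

*The tournament game.* We always have $\Pi_k\le(\frac12-\beta)N_k$, with equality when $N_k\le M$. If $N_k>M$, then by (9) site $k+1$ is better than site $k$ by at least $\beta(N_k-M)>0$. We may thus redefine $\Pi_k$ to be zero whenever $N_k>M$, without changing the set of optimal sites. Then $0\le\Pi_k\le\sqrt{MN_k}$, which gives (a1). The event in (a2) is empty, because $N_k<M/2$.

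We also use the Chernoff bounds for a binomial variable $W$. If $EW\le m$, then $P\{W\ge2m\}\le e^{-m/3}$. If $EW=m$, then $P\{W\le m/2\}\le e^{-m/8}$.

(a) Outside an event of probability at most $2e^{-\delta M/3}$, we have $N_k\le2M/K$ and $N_{k+1}\le2\delta M$. Condition on such counts. Since $\beta^2/\delta=K$, (a1) shows that $\Pi_{k+1}\le\beta M/4$ except with probability $80e^{-K/64}$. If this inequality holds and site $k+1$ is optimal, then (9) gives

$$\Pi_k\le\tfrac12N_k+\delta M-\tfrac34\beta M\le\tfrac12(N_k-\beta M).$$

By (a2), $P_{k+1}\le2e^{-\delta M/3}+80e^{-K/64}+\eta/2$. This is at most $\eta$ when $M_0$ is large.

(b) The total count on sites $k,\dots,k+j$ is at most $4j\delta M$, except with probability $e^{-2j\delta M/3}$. If this bound holds and site $k+j$ is optimal, then (9) gives

$$\Pi_{k+j}\ge\beta Mj-4j\delta M>\beta Mj/2.$$

By (a1), $P_{k+j}\le e^{-2j\delta M/3}+80e^{-Kj/32}$. This is at most $2^{-j}\eta$ for all $j\ge1$ when $M_0$ is large.

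(c) The total count $W$ on sites $k,\dots,k+j-1$ exceeds $M\Lambda/2$, except with probability $e^{-M\Lambda/8}$. When it does, $\beta Mj<W/4$. If site $k$ is also optimal, comparison with site $k+j$ gives $\Pi_k\ge W/2-\beta Mj>W/4$. Apply (a1) with $z=\frac14\sqrt{W/M}$, using $N_k\le W$. We obtain

$$P_k\le e^{-M\Lambda/8}+80e^{-\Lambda/64}\le81e^{-\Lambda/64}.\qquad∎$$

### Proof of Lemma 5

Measure time in units of $1/R$. In each population, the masses then obey

$$\dot\lambda_k=p_k-\lambda_k/R .$$

The *inflows* $p_k$ are nonnegative and sum to one. They satisfy $p_k\le P_k+\eta/q$, where $P_k$ is computed from the other population. Over a time interval of length at most $\tau/2$, decay leaves at least a fraction $e^{-1/8}>\frac34$ of any mass.

*The sets $\mathcal S_\ell$.* Divide the circle into $Q=q/B$ blocks, and note that $Q\ge R+2$. Block $\ell$ consists of the sites $\ell B+1,\dots,(\ell+1)B$. Relative to block $\ell$, we say that block $\ell-d$ and its sites have *age* $d$, for $1\le d\le Q$. Block $\ell$ itself has age $Q$.

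Put $H=\lfloor R/(2\tau)\rfloor$, so that $H\ge R/(4\tau)\ge1$. Define

$$\alpha_d=\frac\eta q+\begin{cases}81\exp\big(-K\min\{d-1,H\}/128\big),&2\le d\le R,\\[2pt] 2^{-(Q-1-d)}\eta,&R<d<Q.\end{cases}$$

The exponential terms in the first case sum to at most

$$81\big(2e^{-K/128}+4\tau He^{-KH/128}\big)\le81(2+4\tau)e^{-K/128}\le\eta/2.$$

Hence $\sum_d\alpha_d\le3\eta$. Next define

$$m_1=\tau,\qquad m_2=2\tau,\qquad m_{d+1}=e^{-4K/R}m_d+\tau\alpha_d\quad(2\le d<Q).$$

Since $\tau\eta=\delta/K$,

$$m_d\le2\tau e^{-2K}+3\tau\eta\le\delta/2\qquad\text{for } d>R. \tag{a3}$$

Let $\mathcal S_\ell$ consist of the profiles that satisfy the following conditions in both populations, with ages taken relative to block $\ell$:

- every site of age $d$ has mass at most $m_d$;
- for $1\le d\le H$, the block of age $d$ has total mass at least $Ke^{-\tau(d-1)/R}$.

The profile $\lambda^*$ satisfies the conditions for $\mathcal S_0$ strictly. Indeed, its occupied sites have ages $d\le R/B$, for which $m_d\ge\tau e^{-4K/B}>1$. Moreover $H\le R/B$, and each occupied block has mass $B>K$.

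By rotating the labels of the sites, we may take $\ell=0$. Block 0 then consists of the sites $1,\dots,B$. The sites of age greater than $R$ are $1,\dots,q'$, where $q'=q-RB$. For $1\le k\le q'$, let $\theta_k$ be the first time at which site $k$ has mass $1/K$ in either population. Put $\theta=\min\{\theta_B,\tau/2\}$. All statements below refer to the interval $[0,\theta]$.

*Step 1: play cannot skip a site.* By (a3), the sites $1,\dots,q'$ start with masses at most $\delta/2$. Let $1\le k<q'$. Up to time $\theta_k$, and as long as both masses at site $k+1$ are at most $\delta$, Lemma 4(a) bounds both inflows at site $k+1$ by $2\eta$. Since $\tau\eta<\delta/2$, both masses at site $k+1$ stay below $\delta$ up to time $\min\{\theta_k,\theta\}$. Inflows are at most one, so

$$\theta_{k+1}\le\theta\quad\Longrightarrow\quad\theta_k\le\theta_{k+1}-\frac1{2K}. \tag{a4}$$

It follows that $\theta_k\ge\theta$ for all $k\ge B$, and hence that the sites $B+1,\dots,q'$ keep masses below $\delta$. By Lemma 4(a) and (b), the inflow at site $B+1+j$ in this range is at most $2^{-j}\eta+\eta/q$. Thus every site of age $d$, with $R<d<Q$, has inflow at most $\alpha_d$.

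*Step 2: play rarely falls far behind.* Each block of age at most $H$ retains mass at least $Ke^{-\tau H/R}\ge K/2$ in both populations. Consider a site of age $d$, where $2\le d\le R$. The arc from this site forward to site 0 has at most $dB$ sites. Its mass is at least

$$\frac K2\min\{d-1,H\}\ge\frac{Kd}{8\tau}\ge8\beta dB .$$

By Lemma 4(c), the inflow at the site is at most $\alpha_d$. Together with Step 1, this shows that each population's total inflow outside the sites $1-B,\dots,B$ is at most $3B\eta$.

*Step 3: play advances.* For $1-B\le k\le B$, say that *condition $k$* holds if some population has total mass at least $K$ on the sites $k,\dots,B$.

Suppose that condition $k$ holds at some moment. That mass then stays above $K/2\ge16\beta B$. By Lemma 4(c), the other population's inflow at each of the sites $1-B,\dots,k$ is from then on at most $81e^{-K/128}+\eta/q$. Its total inflow on the sites $k+1,\dots,B$ is therefore at least

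$$1-3B\eta-2B\big(81e^{-K/128}+\eta/q\big)\ge\tfrac12 .$$

This has two consequences. First, condition $B$ never holds, since for $k=B$ there are no such sites. Second, at every time at least $4K$ later, the other population has mass at least $\frac34\cdot\frac12\cdot4K=\frac32K$ on the sites $k+1,\dots,B$. In particular, condition $k+1$ then holds.

Condition $1-B$ holds at time zero. Hence $\theta<4K(2B-1)<\tau/2$, and so $\theta=\theta_B$.

*Step 4: both populations fill block 0.* Put $J=8K^2$, so that $B=2J+1$. By (a4), we have $\theta_1<\dots<\theta_B$ and $\theta-\theta_J\ge4K$.

By time $\theta_J$, one of the populations has reached mass $1/K$ on at least $J/2$ of the sites $1,\dots,J$. Throughout $[\theta_J,\theta]$, that population has mass at least $\frac34\cdot\frac J{2K}=3K$ on block 0. By Step 3 with $k=1$, the other population has mass at least $\frac32K$ on block 0 at time $\theta$.

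*Step 5: the profile at time $\theta$.* We have shown that $4K\le\theta\le\tau/2$. Relative to block 1, block 0 has age 1 and every other age increases by one. The conditions for $\mathcal S_1$ hold with room to spare:

- The sites of new age 1 have masses at most $\delta/2+\tau/2<m_1$.
- The sites of new age 2 have masses at most $3\tau/2<m_2$.
- For $2\le d<Q$, the sites of new age $d+1$ have masses at most $e^{-4K/R}m_d+\tau\alpha_d/2<m_{d+1}$, by Steps 1 and 2.
- The block of new age 1 has mass at least $\frac32K>K$.
- For $1\le d<H$, the block of new age $d+1$ has mass at least $Ke^{-\tau(d-1/2)/R}>Ke^{-\tau d/R}$.

These finitely many margins depend only on $K$ and $R$. This proves (a), with $v=\theta/R$.

For (b), Step 1 shows that all sites outside the arc $1-RB,\dots,B$ have masses at most $\delta$. Together they hold a proportion at most $q\delta/R=K^{-7}$ of either record. The arc has $(R+1)B\le34K^{-4}q$ sites. Suppose a player chooses site $B+1$ and an optimal mixture in the side game. Against the other population's record she earns at least

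$$(1-K^{-7})\big(\tfrac12-34K^{-4}\big)-\tfrac12K^{-7}\ge\tfrac12-K^{-3}.$$

This holds for both players, so the gap is at least $1-2K^{-3}$. ∎
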